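# Comparison of observation frequencies for a Lévy process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two observation grids are in general not nested, so it is not obvious that the finer one tells more about a Lévy process. We show that in every regular Lévy model the Fisher information per unit time is non-increasing in the observation distance, and we determine exactly when one observation scheme dominates another in all such models. The same order governs Le Cam's deficiency in the nonparametric class of Lévy processes with bounded mean, variance and jumps and with volatility bounded away from zero. There, as the horizon $T$ grows, coarse data can be simulated from finer data with vanishing error, provided the coarse distances are bounded, mutually comparable and of larger order than $1/\log T$. If the volatility may vanish, the deficiency equals one unless the coarse increments can be formed by adding up fine ones.

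## 1 Introduction

In practice a Lévy process is seen at finitely many times only, and what can be learnt about it depends on where these times lie. It is usually taken for granted that a higher observation frequency is better. For nested grids this is clear. But the equidistant grids with $n$ and $n+1$ steps on $[0,T]$ share only their endpoints.

The role of the observation distance $\Delta$ has been studied along two lines. The first derives rates of convergence. Neumann and Reiß [15] treat fixed $\Delta$. Kappus and Reiß [11] let $\Delta$ stay fixed or vanish at any speed, and find rates which deteriorate as $\Delta$ grows; see also [4, 10]. The second line computes information: as $\Delta\to0$ in [1], for fixed $\Delta$ in [18], and across all scales for a compound Poisson process with jumps $\pm1$ in [7]. For certain pure jump models, discrete and continuous observations are asymptotically equivalent if $\Delta\to0$ fast enough [14]. We know of no result which orders non-nested observation schemes for general Lévy models.

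We give such an order. It depends on a scheme $D$ only through $F_D(t)$, the total time covered by increments of length at most $t$. The scheme $D$ has at least the Fisher information of $D'$ in every regular model if and only if $F_D\ge F_{D'}$. This criterion also yields a maximin choice of observation times.

The main result lifts this local comparison to all decision problems with bounded loss, in an infinite-dimensional model. For processes with bounded characteristics, bounded jumps and volatility bounded away from zero, a single randomization converts data from $D$ into data from $D'$ with asymptotically vanishing error. The distances of $D'$ are restricted as in the abstract, but nothing is assumed about the smoothness of the jump measure or its activity index. Without the lower bound on the volatility the conclusion fails completely: a fixed distance $\Delta$ then dominates only its integer multiples.

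Section 2 fixes the setting. Section 3 states and discusses the results, and Section 4 contains the proofs.

## 2 Statistical model and comparison criteria

Let $X$ be a real-valued Lévy process with law $P$, volatility $\sigma\ge0$ and jump measure $\nu$. We write $P_t$ for the law of $X_t$ and $\varphi_t=e^{t\Psi}$ for its characteristic function.

A *design* is a finite list $D=(\Delta_1,\dots,\Delta_n)$ of positive observation distances. Its *length* is $\sum_j\Delta_j$. The observed increments have law $P_D=\bigotimes_jP_{\Delta_j}$. We put

$$F_D(t):=\sum_{j=1}^n\Delta_j\,1(\Delta_j\le t),\qquad t>0,$$

and denote the $m$-fold repetition of $D$ by $mD$.

The first criterion is local. A family $(P^\theta)$ of Lévy processes, with $\theta$ in a neighbourhood of $0\in\mathbb R^p$, is a *regular model* if $\theta\mapsto P_t^\theta$ is differentiable in quadratic mean at $0$ for every $t>0$. Let $\ell_t$ be the score and $I(t)$ the Fisher information matrix at $0$. Set

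$$J(t):=I(t)/t,\qquad I(D):=\sum_jI(\Delta_j).$$

Symmetric matrices are ordered by positive semidefiniteness.

The second criterion is global. For a class $\mathcal L$ of Lévy processes, Le Cam's deficiency [12] is

$$\delta_{\mathcal L}(D,D'):=\inf_\kappa\sup_{P\in\mathcal L}\|\kappa P_D-P_{D'}\|_{TV}.$$

Here $\kappa$ runs through the Markov kernels, and the total variation distance takes values in $[0,1]$. If $\delta_{\mathcal L}(D,D')<\varepsilon$, then for any loss with values in $[0,1]$ and any procedure based on $D'$, some procedure based on $D$ has a risk which is larger by at most $\varepsilon$ at every $P\in\mathcal L$. Deficiencies between general experiments are defined in the same way, and the Le Cam distance is the larger of the two deficiencies.

For processes with finite variance we use the parametrization of [11, 15] by $b=\mathbb E[X_1]$ and $\nu_\sigma(dx)=\sigma^2\delta_0(dx)+x^2\nu(dx)$, so that

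$$\Psi(u)=iub+\int\frac{e^{iux}-1-iux}{x^2}\,\nu_\sigma(dx).\tag{2.1}$$

For $\sigma_0\ge0$ and $B>\sigma_0^2$ we consider the nonparametric class

$$\mathcal L(B,\sigma_0):=\big\{P:\ |b|\le B,\ \nu_\sigma(\mathbb R)\le B,\ \operatorname{supp}\nu_\sigma\subset[-B,B],\ \sigma\ge\sigma_0\big\}.$$

All three characteristics are unknown. The jump measure may be singular, and the jumps may have infinite variation.

## 3 Ordering of the observation schemes

### 3.1 Monotonicity of the Fisher information

The first result gives a law obeyed by every regular model. It also shows that, up to approximation, there is no other such law.

**3.1 Theorem.**

*a) In every regular model, $J(s)\ge J(t)$ for $0<s<t$. If all $P_r$, $r>0$, have positive Lebesgue densities and $v^\top J(s)v=v^\top J(t)v$, then $v^\top\ell_t$ is an affine function.*

*b) Let $0<t_1<\dots<t_m$, let $J_1\ge\dots\ge J_m\ge0$ be symmetric $p\times p$ matrices and let $\varepsilon>0$. There is a regular model, contained in some $\mathcal L(B,\sigma_0)$ with $\sigma_0>0$, such that $\|J(t_i)-J_i\|<\varepsilon$ for all $i$.*

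For an unknown drift, part a) is the monotonicity of Fisher information in the central limit theorem, due to Artstein, Ball, Barthe and Naor [3]. Our proof follows Courtade's derivation [5] of that result from the maximal correlation inequality of Dembo, Kagan and Shepp [6]. The additional point is that the scores of an arbitrary parameter satisfy the required projection identity.

**3.2 Corollary.** *The largest constant $c$ such that $I(D)\ge c\,I(D')$ in every regular model is*

$$e(D,D'):=\min_{t:\,F_{D'}(t)>0}\frac{F_D(t)}{F_{D'}(t)}.$$

This allows us to choose observation times without knowing the model or the parameter of interest.

**3.3 Corollary.** *Let $\mathcal D$ be the set of designs with at most $n$ distances, each at least $\Delta_0>0$, and of length at most $T$, where $T\ge n\Delta_0$. Put*

$$e_*:=\Big(1+\log\frac{T}{n\Delta_0}\Big)^{-1}.$$

*Every $D\in\mathcal D$ satisfies $\inf_{D'\in\mathcal D}e(D,D')\le e_*$. For the design*

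$$\Delta_j=\Delta_0\vee\frac Tn\exp\Big(-\frac{j}{ne_*}\Big),\qquad j=1,\dots,n,$$

*this infimum is at least $e_*-2/n$. For an equidistant design it is at most $n\Delta_0/T$.*

### 3.2 Deficiency in the nonparametric model

We now come to the main result. Only the distances of the coarser design $D_T'$ are restricted.

**3.4 Theorem.** *Let $\sigma_0>0$, $B>\sigma_0^2$ and $\rho\in(0,1]$. Let $D_T'$ be designs of length $T\to\infty$ with all distances in $[\rho\Delta_T,\Delta_T]$, where*

$$\Delta_T=O(1)\quad\text{and}\quad\Delta_T\log T\to\infty.$$

*Then any designs $D_T$ with $F_{D_T}\ge F_{D_T'}-\Delta_T$ satisfy*

$$\delta_{\mathcal L(B,\sigma_0)}(D_T,D_T')=O\big(T^{-1/10}\big).$$

Call $D'=(\Delta_1',\dots,\Delta'_{n'})$ a *merger* of $D$ if there are disjoint sets $A_1,\dots,A_{n'}\subset\{1,\dots,n\}$ with $\Delta_i'=\sum_{j\in A_i}\Delta_j$. Once the volatility may vanish, merging is the only possible conversion.

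**3.5 Theorem.** *For every $B>0$ and all designs $D,D'$,*

$$\delta_{\mathcal L(B,0)}(D,D')=\begin{cases}0,&\text{if }D'\text{ is a merger of }D,\\ 1,&\text{otherwise.}\end{cases}$$

*The value one is approached on finite families of compound Poisson processes.*

Together, the three theorems give the following characterizations.

**3.6 Corollary.** *a) For two designs $D,D'$ the following are equivalent:*

1. *$F_D\ge F_{D'}$;*
2. *$I(D)\ge I(D')$ in every regular model;*
3. *$\delta_{\mathcal L(B,\sigma_0)}(mD,mD')\to0$ as $m\to\infty$, for all $\sigma_0>0$ and $B>\sigma_0^2$.*

*b) Fix $\Delta,\Delta'>0$ and $B>\sigma_0^2$. Let $D_T$ and $D_T'$ consist of $\lfloor T/\Delta\rfloor$ distances $\Delta$ and $\lfloor T/\Delta'\rfloor$ distances $\Delta'$, respectively. Then*

$$\lim_{T\to\infty}\delta_{\mathcal L(B,\sigma_0)}(D_T,D_T')=0\iff\begin{cases}\Delta\le\Delta',&\text{if }\sigma_0>0,\\ \Delta'/\Delta\in\mathbb N,&\text{if }\sigma_0=0.\end{cases}$$

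### 3.3 Discussion

In [11], integrals of $s$-smooth test functions are estimated at the parametric rate if $|\varphi_\Delta(u)|\ge C(1+|u|)^{-\Delta\beta}$ and $\Delta<s/\beta$. At the level of information bounds, a threshold of this form is a general phenomenon. For any parameter and any collection of regular submodels, the supremum of the Cramér–Rao bounds per unit time is non-decreasing in $\Delta$ by Theorem 3.1. Hence the distances at which it is finite form a possibly empty interval starting at zero. The proof of the monotonicity applies unchanged to processes in $\mathbb R^d$.

This monotonicity is a local property and has no analogue for the Kullback–Leibler divergence. If $P$ is the pure drift $X_t=t$ and $Q$ the standard Poisson process, then $\mathrm{KL}(P_t\|Q_t)$ equals $1$ for $t=1$ and is infinite for $t=3/2$.

The Gaussian part plays an unexpected role. It is responsible for the logarithmic rates in [11, 15], yet it is what makes the conversion between frequencies possible. In its presence only $o(\log T)$ cumulants affect the law of the data, and the experiment becomes locally Gaussian. In its absence the increments can carry arithmetic structure which only addition preserves.

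Theorem 3.4 does not cover unbounded jumps or coarse distances of order $1/\log T$ and below. In these cases single jumps can be detectable, and we do not know whether the conclusion persists. We have not tried to optimize the exponent $1/10$.

## 4 Proofs

### 4.1 Proof of Theorem 3.1 and its corollaries

The basic inequality is stated in a form which will also serve for Theorem 3.4.

**4.1 Lemma.** *Let $X$ be a Lévy process, $0<s<t$, and $h:\mathbb R\to\mathbb C$ with $h(0)=0$. Suppose that real functions $\ell_r\in L^2(P_r)$ satisfy*

$$\mathbb E\big[\ell_r(X_r)e^{iuX_r}\big]=r\,h(u)\varphi_r(u),\qquad u\in\mathbb R,\ r\in\{s,t\}.\tag{4.1}$$

*Then $\mathbb E[\ell_t(X_t)^2]/t\le\mathbb E[\ell_s(X_s)^2]/s$. If equality holds and all $P_r$, $r>0$, have positive densities, then $\ell_t$ is affine almost everywhere.*

*Proof.* The kernel

$$\Gamma(u,v):=\Psi(u-v)-\Psi(u)-\Psi(-v)=\sigma^2uv+\int(e^{iux}-1)(e^{-ivx}-1)\,\nu(dx)$$

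is positive semidefinite. By Schur's product theorem so are its pointwise powers.

For $g\in L^2(P_t)$ and $0\le r\le t$ let $V_g(r)$ be the variance of $\mathbb E[g(X_t)\mid X_r]$. Write a trigonometric polynomial as $g(x)=\sum_j\alpha_je^{iu_jx}/\varphi_t(u_j)$. The conditional expectation is then $\sum_j\alpha_je^{iu_jX_r}/\varphi_r(u_j)$, whence

$$V_g(r)=\sum_{j,l}\alpha_j\bar\alpha_l\big(e^{r\Gamma(u_j,u_l)}-1\big)=\sum_{k\ge1}\frac{r^k}{k!}\sum_{j,l}\alpha_j\bar\alpha_l\,\Gamma(u_j,u_l)^k.$$

All coefficients are non-negative, so $V_g$ is convex with $V_g(0)=0$. Trigonometric polynomials are dense in $L^2(P_t)$, so this holds for every $g$. In particular $V_g(s)\le(s/t)V_g(t)$.

By (4.1) and independence of the increments,

$$\mathbb E[\ell_s(X_s)g(X_t)]=\frac st\,\mathbb E[\ell_t(X_t)g(X_t)]$$

for $g(x)=e^{iux}$, and hence for all $g\in L^2(P_t)$. Take $g=\ell_t$, which is centred. The Cauchy–Schwarz inequality gives

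$$\frac st\|\ell_t\|^2_{L^2(P_t)}\le\|\ell_s\|_{L^2(P_s)}V_g(s)^{1/2}\le\Big(\frac st\Big)^{1/2}\|\ell_s\|_{L^2(P_s)}\|\ell_t\|_{L^2(P_t)},$$

which is the asserted inequality.

Suppose that equality holds and $\ell_t\ne0$. Then $V_g$ meets its chord at $s$ and is therefore linear on $[0,t]$. Thus $V_g(s)+V_g(t-s)=V_g(t)$. The conditional expectations of $\ell_t(X_t)$ given $X_s$ and given $X_t-X_s$ are orthogonal, so they add up to $\ell_t(X_t)$. With positive densities this means $\ell_t(x+y)=f_1(x)+f_2(y)$ for Lebesgue almost all $(x,y)$. Consequently, for each $z$, the function $\ell_t(\cdot+z)-\ell_t$ is almost everywhere equal to a constant $c(z)$. The map $c$ is measurable and additive, hence linear, and $\ell_t-c$ is almost everywhere constant. $\square$

*Proof of Theorem 3.1 a).* Differentiability in quadratic mean implies that $\theta\mapsto\varphi_r^\theta(u)$ is differentiable at $0$ with derivative $\mathbb E[\ell_r(X_r)e^{iuX_r}]$. It also implies $\varphi_r^\theta\to\varphi_r$ uniformly as $\theta\to0$, so that $\Psi^\theta(u)\to\Psi(u)$ by [17, Lemma 7.7]. Hence $\Psi^\theta(u)$ has a derivative $\dot\Psi(u)$ at $0$, and $v^\top\ell_r$ satisfies (4.1) with $h=v^\top\dot\Psi$. Lemma 4.1 applies. $\square$

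For part b) we use the fact that differentiability in quadratic mean is preserved under Markov kernels, the new score being the conditional expectation of the old one [13]. The next construction rests on the coupon collector cutoff familiar from card shuffling [2].

**4.2 Lemma.** *For every $t_*>0$ there are regular one-parameter models of $\mathbb Z^N$-valued compound Poisson processes with bounded jumps such that $J(t)\to1(t<t_*)$ as $N\to\infty$, for all $t\ne t_*$.*

*Proof.* Let $\Pi$ be a Poisson process with intensity $1+\theta$. Let $Y^1,\dots,Y^N$ be compound Poisson processes with intensity $(\log N)/t_*$ and jumps uniform on $\{1,\dots,N^2\}$. All these processes are independent. We observe

$$U_t=(\Pi_t+Y_t^1,\dots,\Pi_t+Y_t^N).$$

The score at $\theta=0$ is $\mathbb E[\Pi_t-t\mid U_t]$.

Let $t<t_*$. We have $\min_iU_t^i=\Pi_t$ unless every $Y^i$ has jumped by time $t$. That event has probability $(1-N^{-t/t_*})^N\to0$. Predicting $\Pi_t$ by $L\wedge\min_iU_t^i$ gives

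$$\limsup_{N\to\infty}\mathbb E[\operatorname{Var}(\Pi_t\mid U_t)]\le\mathbb E[(\Pi_t-L)_+^2]$$

for every $L$. Hence $I(t)\to\operatorname{Var}(\Pi_t)=t$.

Let $t>t_*$. With probability at least $1-N^{1-t/t_*}$ every $Y^i$ has jumped. A shift by $k$ changes the law of one jump by at most $k/N^2$ in total variation. Conditioning on the numbers of jumps, we see that the laws of $Y_t+k(1,\dots,1)$ and $Y_t$ differ by at most $N^{1-t/t_*}+k/N$. Since $\Pi_t$ and $Y_t$ are independent,

$$\sup_{|g|\le1}\mathbb E[(\Pi_t-t)g(U_t)]\le2\,\mathbb E\big[|\Pi_t-t|\,(N^{1-t/t_*}+\Pi_t/N)\big]\to0.$$

So the score tends to zero in $L^1$. It is bounded in $L^4$, and therefore $I(t)\to0$. $\square$

*Proof of Theorem 3.1 b).* Put $J_{m+1}=0$ and decompose each $J_i-J_{i+1}$ into positive semidefinite matrices of rank one. This gives

$$J_i=\sum_lv_lv_l^\top1(t_i<t_{*,l})$$

with finitely many vectors $v_l$ and thresholds $t_{*,l}\notin\{t_1,\dots,t_m\}$. For each $l$ take an independent process from Lemma 4.2, with threshold $t_{*,l}$ and parameter $v_l^\top\theta$. Information is additive. For large $N$, the joint process in $\mathbb Z^d$ therefore has the required information matrices up to $\varepsilon/2$.

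A linear form with rationally independent coefficients maps $\mathbb Z^d$ injectively into $\mathbb R$. It produces a real compound Poisson process $X$ with bounded jumps and the same information.

Finally, add an independent Brownian motion $\sigma W$. The score becomes $\mathbb E[\ell_t(X_t)\mid X_t+\sigma W_t]$. Its $L^2$-distance from $\ell_t(X_t)$ is at most $\|\ell_t(X_t)-g(X_t+\sigma W_t)\|_{L^2}$ for every bounded continuous $g$, and so tends to zero as $\sigma\to0$. A small $\sigma>0$ gives the claim. $\square$

*Proof of Corollary 3.2.* Let $t_1<\dots<t_m$ be the distances occurring in $D$ or $D'$, and read $J(t_{m+1})$ as $0$. Summation by parts gives

$$\sum_j\Delta_jJ(\Delta_j)=\sum_{i=1}^mF_D(t_i)\big(J(t_i)-J(t_{i+1})\big),\tag{4.2}$$

and likewise for $D'$. Theorem 3.1 a) yields $I(D)\ge e(D,D')I(D')$. By part b), for each $i$ there are one-parameter models with $(I(D),I(D'))$ arbitrarily close to $(F_D(t_i),F_{D'}(t_i))$. So the constant cannot be improved. $\square$

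*Proof of Corollary 3.3.* The optimization is the same as in robust monopoly pricing [8]. For $t\ge\Delta_0$ we have $\max_{D'\in\mathcal D}F_{D'}(t)=nt\wedge T$. Hence

$$c:=\inf_{D'\in\mathcal D}e(D,D')=\inf_{t\ge\Delta_0}\frac{F_D(t)}{nt\wedge T}.$$

The statement on equidistant designs follows at once. Counting the distances of $D$ gives

$$n\ge\int_{\Delta_0}^\infty\frac{F_D(t)}{t^2}\,dt\ge c\int_{\Delta_0}^\infty\frac{nt\wedge T}{t^2}\,dt=\frac{cn}{e_*}.$$

For the proposed design, let $\Delta(x)$ be given by the same formula for real $x\in[0,n]$. If $\Delta_0\le t\le T/n$, the function $\Delta(x)1(\Delta(x)\le t)$ has integral $ne_*t$ and total variation at most $2t$. Thus $F_D(t)\ge(ne_*-2)t$. Since $F_D$ is non-decreasing, $c\ge e_*-2/n$. $\square$

### 4.2 Proof of Theorem 3.4

We begin with two reductions. First, replace $X_t$ by $X_{\Delta_Tt}/\sqrt{\Delta_T}$ and $T$ by $T/\Delta_T$. This preserves $\sigma$ and $\nu_\sigma(\mathbb R)$, and it keeps $b$ bounded. Enlarging $B$ if necessary, we may thus assume that the distances of $D'$ lie in $[\rho,1]$, that $F_D\ge F_{D'}-1$, and that the class is

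$$\mathcal L=\big\{|b|\le B,\ \nu_\sigma(\mathbb R)\le B,\ \operatorname{supp}\nu_\sigma\subset[-R,R],\ \sigma\ge\sigma_0\big\},\qquad1\le R=o(\sqrt{\log T}).$$

Second, we simplify $D$. Discard its distances above $1$. Merge those below $\rho/2$ into groups of length in $[\rho/2,\rho)$, discarding a remainder shorter than $\rho/2$. Then discard the longest distance as long as the length exceeds $T+1$. Afterwards all distances lie in $[\rho/2,1]$, the length of $D$ is $T+O(1)$, and

$$F_D\ge F_{D'}-2.\tag{4.3}$$

From now on $T$ is large, $t\in[\rho/2,1]$ and $\varepsilon:=1/120$. Constants $C$ depend only on $B,\sigma_0,\rho$. All $O$- and $o$-terms are uniform in $t$, in the processes and in the designs.

Put $\omega:=(\log T)/R^2\to\infty$ and $K:=\lceil16\log T/\log\omega\rceil$. Then $K=o(\log T)$ and $R/\sqrt K\le\omega^{-1/4}$. For every fixed $C$ we obtain

$$C^K=T^{o(1)},\qquad\sum_{k>K}\big(CR/\sqrt k\big)^k\le T^{-4+o(1)}.\tag{4.4}$$

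By (2.1), the exponent of $P\in\mathcal L$ is $\Psi_P(u)=\sum_{k\ge1}c_k(P)(iu)^k$ with $|c_k(P)|\le BR^k/k!$. Define

$$\vartheta(P):=\big(K^{k/2}c_k(P)\big)_{k\le K}\in\mathbb R^K,\qquad d(P,Q):=|\vartheta(P)-\vartheta(Q)|,$$

$$U(Q):=\big\{P\in\mathcal L:\ d(P,Q)\le T^{-1/2+\varepsilon}\big\},$$

where $|\cdot|$ is the Euclidean norm. Note that $|\vartheta(P)|\le Be^{R\sqrt K}\le T$. Truncation after logarithmically many moments is a standard device for normal mixtures, cf. [9].

For $P,Q\in\mathcal L$ let $p_t,q_t$ be the densities of $P_t,Q_t$, which are smooth and positive. Set

$$\xi_{t,k}:=(-1)^kq_t^{(k)}/q_t,\qquad\zeta_t:=\big(K^{-k/2}\xi_{t,k}\big)_{k\le K}.$$

The first lemma shows that $t\zeta_t$ acts as a score for $\vartheta$.

**4.3 Lemma.** *Let $P,Q\in\mathcal L$.*

*a) Under $Q_t$ the vector $\zeta_t$ is centred, and $\|\zeta_t\|_{L^m(Q_t)}\le T^{o(1)}$ for every fixed $m$. The matrix $t\operatorname{Cov}_{Q_t}(\zeta_t)$ is non-increasing in $t$.*

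*b) $\|P_t-Q_t\|_{TV}\le T^{o(1)}\big(d(P,Q)+T^{-4}\big)$.*

*c) If $P\in U(Q)$, then*

$$p_t/q_t=1+t\,(\vartheta(P)-\vartheta(Q))^\top\zeta_t+r_t+r_t',$$

*with $\|r_t\|_{L^2(Q_t)}=O(T^{-1+4\varepsilon})$ and $\|r_t'\|_{L^1(Q_t)}=O(T^{-3/2+4\varepsilon})$.*

*Proof.* Under $Q$ write $X_t=Y+\sqrt v\,G$, where $v=\sigma_0^2\rho/2$ and $G$ is standard normal and independent of $Y$. Differentiating the Gaussian density gives

$$\xi_{t,k}(X_t)=v^{-k/2}\,\mathbb E[\mathrm{He}_k(G)\mid X_t].$$

The Hermite polynomials satisfy $\mathrm{He}_k(x)=\mathbb E[(x+iG)^k]$, so Gaussian moment bounds yield

$$\|\xi_{t,k}\|_{L^m(Q_t)}\le(Cmk)^{k/2},\qquad k,m\ge1.\tag{4.5}$$

With (4.4) this proves the moment bound in a). Integration by parts gives $\int e^{iux}\xi_{t,k}\,dQ_t=(iu)^ke^{t\Psi_Q(u)}$. Hence $\zeta_t$ is centred, and for $a\in\mathbb R^K$ the functions $\ell_t=t\,a^\top\zeta_t$ satisfy (4.1) with a polynomial $h$ not depending on $t$. Lemma 4.1 completes the proof of a).

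Let $h_k=c_k(P)-c_k(Q)$ and $\mathcal H=\sum_{k\ge1}h_k(-\partial_x)^k$. In the Fourier domain $\mathcal H$ is multiplication by $\Psi_P-\Psi_Q$. For $w\in[0,1]$ let $q_{t,w}$ be the density at time $t$ for the exponent $(1-w)\Psi_Q+w\Psi_P$. This exponent again belongs to $\mathcal L$, so (4.5) applies to it. Convexity of $x\log x$ gives $k^k\le\prod_i(jk_i)^{k_i}$ for $k=k_1+\dots+k_j$. Expanding $\mathcal H^j$, we find for $j=1,2,3$

$$\Big(\int\frac{(\mathcal H^jq_{t,w})^2}{q_{t,w}}\Big)^{1/2}\le\eta^j,\qquad\eta:=\sum_{k\ge1}|h_k|(Ck)^{k/2}.\tag{4.6}$$

In particular all series converge absolutely in $L^1(\mathbb R)$, and $\|\mathcal H^jq_{t,w}\|_{L^1}\le\eta^j$. By (4.4), the terms with $k>K$ contribute at most $T^{-4+o(1)}$ to $\eta$. Therefore

$$\eta\le T^{o(1)}\big(d(P,Q)+T^{-4}\big).$$

Taylor's formula in $w$, which is verified by taking Fourier transforms, reads

$$p_t-q_t=t\int_0^1\mathcal Hq_{t,w}\,dw=t\mathcal Hq_t+\frac{t^2}2\mathcal H^2q_t+\frac{t^3}2\int_0^1(1-w)^2\mathcal H^3q_{t,w}\,dw.$$

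The first identity gives b). For c), put

$$r_t=t\sum_{k>K}h_k\xi_{t,k}+\frac{t^2}{2}\frac{\mathcal H^2q_t}{q_t},$$

and let $r_t'q_t$ be the last term of the expansion. The bounds follow from (4.6), since $\eta\le T^{-1/2+\varepsilon+o(1)}$. $\square$

Next we approximate the local experiment by a Gaussian one. Following Le Cam [12], we pass through an exponential family. For $Q\in\mathcal L$ and a design $E=(t_j)$ define

$$\Sigma_E:=\frac1T\sum_jt_j^2\operatorname{Cov}_{Q_{t_j}}(\zeta_{t_j}).$$

**4.4 Lemma.** *Let $E$ have distances in $[\rho/2,1]$ and length at most $T$. Let $T^{-1/4}\le\tau^2\le2T^{-1/4}$ and $A=\Sigma_E+\tau^2\mathrm{Id}$. Write $a=\sqrt T(\vartheta(P)-\vartheta(Q))$. Then the experiments*

$$(P_E)_{P\in U(Q)}\quad\text{and}\quad\big(N(Aa,A)\big)_{P\in U(Q)}$$

*have Le Cam distance $O(T^{-1/10})$.*

*Proof.* Let $\bar\zeta_t$ be $\zeta_t1(|\zeta_t|\le T^\varepsilon)$ minus its $Q_t$-mean. Lemma 4.3 a) with large $m$ gives $\|\zeta_t-\bar\zeta_t\|_{L^2(Q_t)}\le T^{-1}$. Put $w_j=T^{-1/2}t_j\bar\zeta_{t_j}$. Then $|w_j|\le2T^{-1/2+\varepsilon}$, while $|a|\le T^\varepsilon$. Define probability measures $\tilde P_j$ by

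$$g_j:=\frac{d\tilde P_j}{dQ_{t_j}}=\frac{e^{a^\top w_j}}{\int e^{a^\top w_j}\,dQ_{t_j}}=1+a^\top w_j+O(T^{-1+4\varepsilon}).\tag{4.7}$$

*Passage to the exponential family.* Let $f_j=p_{t_j}/q_{t_j}$. By Lemma 4.3 c), $f_j-g_j=x_j+y_j$ with

$$\|x_j\|_{L^2(Q_{t_j})}=O(T^{-1+4\varepsilon}),\qquad\|y_j\|_{L^1(Q_{t_j})}=O(T^{-3/2+4\varepsilon}).$$

Since $g_j\ge1/2$,

$$\big(\sqrt{f_j}-\sqrt{g_j}\big)^2\le|f_j-g_j|\wedge2(f_j-g_j)^2\le8x_j^2+2|y_j|.$$

Squared Hellinger distances are subadditive over products, and there are $O(T)$ factors. Hence

$$\Big\|P_E-\bigotimes_j\tilde P_j\Big\|_{TV}=O(T^{-1/4+2\varepsilon}).$$

To independent observations $Z_j\sim\tilde P_j$ append an independent vector $G\sim N(\tau^2a,\tau^2\mathrm{Id})$. Its law is within $\tau|a|=O(T^{-1/8+\varepsilon})$ of the parameter-free law $N(0,\tau^2\mathrm{Id})$. So this step changes the experiment by at most that amount in Le Cam distance. The enlarged experiment is an exponential family with sufficient statistic

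$$S=\sum_jw_j(Z_j)+G.$$

It remains to compare the law of $S$ with $N(Aa,A)$.

*Normal approximation.* For a Borel set $\mathcal B\subset\mathbb R^K$, the third derivatives of $x\mapsto\mathbb P(x+G\in\mathcal B)$ in unit directions are bounded by $C\tau^{-3}$, whatever the dimension. Following Lindeberg, replace the $w_j(Z_j)$ one at a time by independent Gaussian vectors with the same means and covariances. This changes the law of $S$ in total variation by at most

$$C\tau^{-3}\,T\,\big(T^{-1/2+\varepsilon}\big)^3=O(T^{-1/8+3\varepsilon}).$$

By (4.7), under $\tilde P_j$ the vector $w_j$ has mean $\operatorname{Cov}_{Q_{t_j}}(w_j)a+O(T^{-3/2+5\varepsilon})$ and covariance $\operatorname{Cov}_{Q_{t_j}}(w_j)+O(T^{-3/2+4\varepsilon})$. Matrices are measured here in the Frobenius norm. Moreover, $\sum_j\operatorname{Cov}_{Q_{t_j}}(w_j)=\Sigma_E+O(T^{-1+\varepsilon})$. Thus

$$\mathbb E[S]=Aa+O(T^{-1/2+5\varepsilon}),\qquad\operatorname{Cov}(S)=A+O(T^{-1/2+4\varepsilon}).$$

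Since $A\ge\tau^2\mathrm{Id}$, Pinsker's inequality shows that the normal law with these moments is within

$$O\big(\tau^{-1}T^{-1/2+5\varepsilon}+\tau^{-2}T^{-1/2+4\varepsilon}\big)$$

of $N(Aa,A)$. All errors are $O(T^{-1/8+3\varepsilon})=O(T^{-1/10})$. $\square$

The last ingredient is an estimator which finds a suitable centre $Q$.

**4.5 Lemma.** *Let $E$ have distances in $[\rho/2,1]$ and length in $[T/3,T]$. There is an estimator $\hat Q$ based on $E$, with finitely many values in $\mathcal L$, such that*

$$\sup_{P\in\mathcal L}P_E\big(P\notin U(\hat Q)\big)=O(T^{-1}).$$

*Proof.* Let $\mathcal N$ be a maximal $T^{-3}$-separated subset of $(\mathcal L,d)$. A volume comparison gives $|\mathcal N|\le(3T^4)^K\le\exp(\log^2T)$. Let $\hat Q$ maximize the likelihood over $\mathcal N$.

Given $P$, choose $P^*\in\mathcal N$ with $d(P,P^*)\le T^{-3}$. By Lemma 4.3 b), $\|P_E-P_E^*\|_{TV}\le T^{-2+o(1)}$, so we may argue under $P^*$. With $H^2(P_t,Q_t)=\int(\sqrt{p_t}-\sqrt{q_t})^2$, Markov's inequality for the square root of the likelihood ratio gives

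$$P_E^*(\hat Q=Q)\le\exp\Big(-\frac12\sum_jH^2(P^*_{t_j},Q_{t_j})\Big),\qquad Q\in\mathcal N.$$

So with probability at least $1-\exp(-\log^2T)$ we have $\sum_jH^2(P^*_{t_j},\hat Q_{t_j})\le4\log^2T$. The sum has at least $T/3$ terms. On this event there is therefore a distance $t$ with

$$\sup_u\big|e^{t\Psi_{\hat Q}(u)}-e^{t\Psi_{P^*}(u)}\big|\le2H(P_t^*,\hat Q_t)\le CT^{-1/2}\log T.$$

For $|u|\le\sqrt K$ we have $|e^{t\Psi_{P^*}(u)}|\ge e^{-BK/2}=T^{-o(1)}$. Hence the quotient of the two characteristic functions is within $T^{-1/2+o(1)}$ of one on this interval. The function $t(\Psi_{\hat Q}-\Psi_{P^*})$ is continuous and vanishes at zero, so it is the principal logarithm of the quotient. Substitute $u=\sqrt Kx$ and remove the terms with $k>K$ by (4.4). This yields

$$\sup_{x\in[-1,1]}\Big|\sum_{k=1}^K\big(\vartheta_k(\hat Q)-\vartheta_k(P^*)\big)(ix)^k\Big|\le T^{-1/2+o(1)}.$$

By Bernstein's growth inequality, a polynomial of degree $K$ is bounded on the complex unit circle by $(1+\sqrt2)^K$ times its maximum modulus on $[-1,1]$. Parseval's identity now gives $d(\hat Q,P^*)\le T^{-1/2+o(1)}$. Thus $P\in U(\hat Q)$. $\square$

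*Proof of Theorem 3.4.* Sort the distances of $D$ and assign them alternately to two designs $D_1,D_2$. Split $D'$ into $D_1',D_2'$ in the same way. Then $|F_{D_i}-F_D/2|\le1/2$, and likewise for $D'$. All four designs have length $T/2+O(1)$, and (4.3) gives $F_{D_i}\ge F_{D_i'}-2$.

Fix $Q\in\mathcal L$ and $i\in\{1,2\}$. Apply (4.2) with $J(t)=t\operatorname{Cov}_{Q_t}(\zeta_t)$. By Lemma 4.3 a),

$$\Sigma_{D_i}\ge\Sigma_{D_i'}-T^{-1+o(1)}\mathrm{Id}.$$

Consequently

$$A:=\Sigma_{D_i}+2T^{-1/4}\mathrm{Id}\ \ge\ A':=\Sigma_{D_i'}+T^{-1/4}\mathrm{Id}.$$

If $Y\sim N(Aa,A)$, then $A'A^{-1}Y$ has mean $A'a$ and covariance $A'A^{-1}A'\le A'$. Adding independent centred Gaussian noise produces exactly $N(A'a,A')$, without knowledge of $a$. Together with two applications of Lemma 4.4, this gives Markov kernels $\kappa_Q^i$ with

$$\sup_{Q\in\mathcal L}\ \sup_{P\in U(Q)}\big\|\kappa_Q^iP_{D_i}-P_{D_i'}\big\|_{TV}=O(T^{-1/10}).\tag{4.8}$$

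We remove the localization by the two-step argument of Nussbaum [16]. Let $(Y_1,Y_2)\sim P_{D_1}\otimes P_{D_2}$ be the data.

First compute the estimator of Lemma 4.5 from $Y_1$, and apply $\kappa^2_{\hat Q(Y_1)}$ to $Y_2$. Call the output $Y_2'$. Conditioning on $Y_1$ and using (4.8) shows that the law of $(Y_1,Y_2')$ is within $O(T^{-1/10})$ of $P_{D_1}\otimes P_{D_2'}$.

Then compute the estimator for the design $D_2'$ from $Y_2'$, and apply $\kappa^1_{\hat Q(Y_2')}$ to $Y_1$. By the same argument, this step maps $P_{D_1}\otimes P_{D_2'}$ to within $O(T^{-1/10})$ of $P_{D_1'}\otimes P_{D_2'}$.

Both steps are Markov kernels, because the estimators take finitely many values, and neither depends on $P$. Kernels contract the total variation distance, so their composition proves the theorem. $\square$

### 4.3 Proof of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* If $D'$ is a merger of $D$, adding the increments within each group produces $P_{D'}$ exactly.

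Assume it is not. Then there is $\gamma\in(0,\min_j\Delta_j)$ such that no disjoint sets $A_1,\dots,A_{n'}\subset\{1,\dots,n\}$ satisfy

$$\Big|\sum_{j\in A_i}\Delta_j-\Delta_i'\Big|\le(n+1)\gamma\quad\text{for all }i.\tag{4.9}$$

For $x\in\{1,\dots,M\}^N$ let $P^x$ be the law of $\sum_{l\le N}x_l\Pi^l$, where the $\Pi^l$ are independent Poisson processes with intensity $\lambda/N$. Multiplication by one small constant puts this finite family into $\mathcal L(B,0)$ and does not affect deficiencies. For $S\subset\{1,\dots,N\}$ write $x(S)=\sum_{l\in S}x_l$.

Call $(S_1,\dots,S_n)$ *typical for* $D$ if the sets are disjoint and $\big||S_j|/\lambda-\Delta_j\big|\le\gamma$ for all $j$. Define typical tuples for $D'$ in the same way.

Fix $\eta>0$. Choose first $\lambda$ and then $N$ so large that, for each of the two designs, the following holds with probability at least $1-\eta$: no $\Pi^l$ jumps twice, and the sets of labels $l$ jumping in the successive observation intervals form a typical tuple. This choice does not depend on $M$ or $x$. In particular the set

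$$\mathcal B_x:=\big\{(x(S_1'),\dots,x(S_{n'}')):\ (S_i')\text{ typical for }D'\big\}$$

satisfies $P^x_{D'}(\mathcal B_x)\ge1-\eta$.

Now draw $x$ uniformly at random. Let $Y$ be the output of an arbitrary Markov kernel applied to the increments $Z$ observed under $D$. Condition on a realization of the Poisson processes as above, with typical sets $S_1,\dots,S_n$. Then $Z=(x(S_j))_j$, and all $S_j$ are non-empty.

Every tuple typical for $D'$ contains a set which is not a union of some of the $S_j$, since otherwise (4.9) would hold. For any such set $S$, the linear forms $x(S_1),\dots,x(S_n),x(S)$ are linearly independent. They therefore take any prescribed values with probability at most $M^{-n-1}$. The vector $Z$ has at most $(NM)^n$ possible values, and $Y$ depends on $x$ only through $Z$. Hence

$$\mathbb P\big(Y_i=x(S)\big)\le(NM)^nM^{-n-1}=N^n/M.$$

Summing over $i$ and $S$ and removing the conditioning, we get

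$$\mathbb P(Y\in\mathcal B_x)\le\eta+n'2^NN^n/M\le2\eta$$

for large $M$. So for each kernel $\kappa$ some $x$ satisfies $\|\kappa P_D^x-P_{D'}^x\|_{TV}\ge1-3\eta$. As $\eta$ is arbitrary, the deficiency is one. $\square$

*Proof of Corollary 3.6.* In a), statements 1 and 2 are equivalent by Corollary 3.2, and 1 implies 3 by Theorem 3.4.

Suppose that 1 fails. By Theorem 3.1 b) and (4.2), some class $\mathcal L(B,\sigma_0)$ with $\sigma_0>0$ contains a regular one-parameter model with $I(D)<I(D')$. Local asymptotic normality [19, Theorem 7.2] gives

$$\big\|P_{mD}^{1/\sqrt m}-P_{mD}^0\big\|_{TV}\to2\Phi\big(\sqrt{I(D)}/2\big)-1,$$

where $\Phi$ is the standard normal distribution function, and likewise for $D'$. Kernels contract the total variation distance, so

$$\liminf_{m\to\infty}\delta_{\mathcal L(B,\sigma_0)}(mD,mD')\ge\Phi\big(\sqrt{I(D')}/2\big)-\Phi\big(\sqrt{I(D)}/2\big)>0.$$

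Thus 3 fails.

In b), the case $\sigma_0=0$ follows from Theorem 3.5. If $\sigma_0>0$ and $\Delta\le\Delta'$, apply Theorem 3.4 with $\Delta_T=\Delta'$. If $\sigma_0>0$ and $\Delta>\Delta'$, consider Brownian motions with variances $v\in(\sigma_0^2,B)$ and $v+T^{-1/2}$. Here $J(t)=1/(2v^2t)$, so $J(\Delta)<J(\Delta')$, and the same two-point argument bounds the deficiency away from zero. $\square$
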